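\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Existence of exact finite-dimensional estimators for multivariable linear systems subject to bounded disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the set of possible states of a linear discrete-time system can be tracked exactly with a fixed number of real variables. The system is minimal and time-invariant, with known initial state and any number of inputs and outputs, and each component of the process and measurement noise is confined to an interval. Any encoding of the measurements that is continuous on a dense open set is allowed. A fixed number of variables suffices if and only if one finite list of facet directions serves for all times and all measurements. This property does not depend on the sizes of the noise bounds, and it is decidable for rational system matrices. When it fails, at least $c\log k$ variables are needed at every large time $k$, and the logarithm cannot be improved in general.
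\end{abstract}

\section{Introduction}

When the noises acting on a linear system are known only through bounds, what the measurements reveal about the current state is a set, the \emph{uncertainty set}. Its recursive computation goes back to Schweppe and Witsenhausen \cite{Sch,Wit}. Under a bound on total noise energy the set is an ellipsoid, and a recursion of Kalman type tracks it with a fixed number of variables \cite{BR}. Under bounds on noise amplitude it is a polytope, and its description can grow as measurements arrive.

Much of the literature therefore propagates outer approximations, for example ellipsoids or zonotopes \cite{ABC,BR,Sch}. Exact methods either eliminate variables from inequalities \cite{ST} or keep a lifted description whose size increases with time \cite{SRMB}. Hill, Luo and Schwerdtfeger \cite{HLS1,HLS2} gave an exact recursion for scalar plants, in which supporting directions are propagated by a dual \emph{regulator system}. The work per boundary point is small, but storage limits the number of points that can be followed. This raises a basic question. For which systems does an exact estimator with fixed storage exist, in any representation?

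In this paper we answer the question for all minimal time-invariant systems with known initial state and componentwise noise bounds. The order and the numbers of inputs and outputs are arbitrary, and neither stability nor invertibility is assumed. There is one evident way to obtain fixed storage. If every uncertainty set is described by inequalities with normals from one finite list, called a \emph{template} in program analysis \cite{SSM}, then only the right hand sides need updating. We prove that a system without a template has no exact estimator with fixed storage, provided only that the stored numbers depend continuously on the measurements on a dense open set.

Three further statements are proved. Existence of a template is equivalent to finiteness of an explicit family of subspaces, and is decidable for rational data. Without a template the storage needed at time $k$ is at least of order $\log k$, and this order occurs. For generic systems of order at least three it is of order $k$, so that keeping all the measurements is optimal up to a constant factor.

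The main theorem is a set-membership counterpart of the classical result that, under regularity assumptions, sufficient statistics of fixed dimension exist only for exponential families \cite{Koo}. Obstructions to finite-dimensional stochastic filters are given in \cite{FR,HMS}. For bounded noise the closest result we know is that of Bako and Andrieu \cite{BA}, who give a rank condition for the tightest open-loop interval estimator to have a finite-dimensional linear realization. Our problem includes the measurements, asks for the whole polytope, and allows nonlinear estimators.

The difficulty is that facet directions arising from different measurement histories need not occur together, and that many facets need not carry many independent parameters. We first show that an infinite supply of directions can always be produced by repeating one pattern of active constraints. This is a Burnside theorem for linear relations, modelled on results for matrix semigroups \cite{MS,MZ} and on the induction over rank used in \cite{HOPW}; a related finiteness problem for projections is studied in \cite{Fay}. We then modify the repeated pattern at many different times, so that each modification puts a new free parameter into a single uncertainty set. Both steps use a multivariable form of the regulator system of \cite{HLS1}.

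\section{Problem formulation}

The estimation system is
\begin{equation}\label{sys}
x_k=Ax_{k-1}+Bv_k,\qquad y_k=Cx_{k-1}+Dv_k,\qquad z_k=y_k+w_k,
\end{equation}
where $x_k\in\R^m$, $v_k\in\R^p$, $z_k\in\R^q$, $m\ge1$, and
\[
\|v_k\|_\infty\le1,\qquad \|w_k\|_\infty\le1 .
\]
The initial state is known, and after a translation we take $x_0=0$. Other nondegenerate intervals for the noise components reduce to $[-1,1]$ by translation and scaling. \emph{Throughout, $(A,B)$ is controllable and $(A,C)$ is observable.} Since $x_0$ is known, controllability is no restriction.

\subsection{Notation and preliminaries}

The support function of a set $S$ is $h_S(f)=\sup_{x\in S}\langle f,x\rangle$. A \emph{linear relation} $\rho$ is a subspace of $\R^m\times\R^m$. Its domain $\dom\rho$ is its projection on the first factor, and the image of a subspace $U$ is
\[
\rho U=\{f':(f,f')\in\rho\text{ for some }f\in U\}.
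\]
The zero subspace is written $0$; its image $\rho0$ need not be zero. In a product $\rho'\rho$ the relation $\rho$ is applied first.

A nonzero vector of a subspace of $\R^K$ is \emph{elementary} if its support is minimal among the nonzero vectors of the subspace. Any vector of the subspace whose support is contained in that of an elementary vector is a multiple of it. The letter $c$ in a growth estimate denotes a positive constant depending only on the system.

\subsection{The uncertainty set and its memory}

Let $Z_k\subset\R^{qk}$ be the set of records $z=(z_1,\dots,z_k)$ that \eqref{sys} can produce. It is a polytope with non-empty interior. For $z\in Z_k$ the uncertainty set $S_k=S_k(z)$ consists of all states $x_k$ consistent with $z$. Let $V(k)$ be the largest number of vertices of $S_k(z)$ over $z\in Z_k$.

\begin{definition}
An \emph{exact statistic} at time $k$ is a map $\Phi:Z_k\to\R^N$, continuous on a dense open subset of $Z_k$, such that $\Phi(z)=\Phi(z')$ implies $S_k(z)=S_k(z')$. The \emph{memory} $M(k)$ is the least $N$ for which an exact statistic exists.
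\end{definition}

Some regularity is necessary, since otherwise one real number could encode the whole record. The definition permits branching, arbitrary dependence on $k$, and arbitrary decoding. It does not require $\Phi$ to be computed recursively. The record itself is an exact statistic. So is the lexicographic list of vertices, padded by repetition, because a semialgebraic map is continuous on a dense open set. Hence
\begin{equation}\label{upper}
M(k)\le qk,\qquad M(k)\le mV(k).
\end{equation}

\begin{definition}
A finite set $\mathcal F\subset\R^m$ is a \emph{template} if, for all $k$ and all $z\in Z_k$,
\[
S_k=\{x:\langle f,x\rangle\le h_{S_k}(f)\text{ for all }f\in\mathcal F\}.
\]
\end{definition}

\subsection{The regulator system}

The regulator system is
\begin{equation}\label{reg}
x^*_{t-1}=A^Tx^*_t-C^Ty^*_t,\qquad v^*_t=B^Tx^*_t-D^Ty^*_t .
\end{equation}
From now on a \emph{trajectory} is a solution of \eqref{reg} on some time interval, and its states are the vectors $x^*_t$. A \emph{position} $i$ consists of a time $t$ and one of the $p+q$ components of $(v_t,y_t)$. The value of that component, as a linear function of the input sequence $u=(v_1,\dots,v_k)$, is denoted $\ell_i(u)$. The corresponding component of $(v^*_t,y^*_t)$ in a trajectory $\mu$ is its \emph{multiplier} $\mu_i$. The support of $\mu$ is the set of positions where $\mu_i\ne0$.

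\begin{proposition}\label{basic}
\emph{(a)} The identity $\langle f,x_k(u)\rangle=\sum_i\mu_i\ell_i(u)$ holds for all $u$ if and only if the $\mu_i$ are the multipliers of a trajectory on $[0,k]$ with final state $f$.

\emph{(b)} A trajectory with zero initial state is determined by its multipliers. If all multipliers of a trajectory vanish at $m$ consecutive times, its state at the last of these times is zero.

\emph{(c)} For $L\ge m$, every state is the final state of a trajectory of length $L$ starting at zero.
\end{proposition}

\begin{proof}
Equations \eqref{sys} and \eqref{reg} give
\[
\langle x^*_t,x_t\rangle-\langle x^*_{t-1},x_{t-1}\rangle=\langle v^*_t,v_t\rangle+\langle y^*_t,y_t\rangle .
\]
Summation proves one direction of (a). For the other, solve \eqref{reg} backwards from $f$ with the given $y^*$. Subtracting the two identities shows that the resulting $v^*$ is the given one.

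If the multipliers at time $t$ and the state $x^*_{t-1}$ vanish, then $A^Tx^*_t=0$ and $B^Tx^*_t=0$. If the multipliers vanish at times $t-m+1,\dots,t$, then $B^T(A^T)^jx_t^*=0$ for $0\le j<m$. In both cases controllability gives $x^*_t=0$, proving (b). Finally $x^*_0=(A^T)^Lx^*_L-\sum_{t=1}^L(A^T)^{t-1}C^Ty^*_t$, so (c) follows from observability.
\end{proof}

A \emph{pattern} $W$ of length $L$ is a set of positions with times in $\{1,\dots,L\}$. It may be shifted to any interval of that length. We write $YW$ for $Y$ followed by $W$, and $W^j$ for $j$ consecutive copies of $W$. Let $\rho_W$ be the linear relation between the initial and final states of the trajectories supported in $W$. Then $\rho_{YW}=\rho_W\rho_Y$. A pattern of length one is a pair of sets $I\subset\{1,\dots,p\}$ and $J\subset\{1,\dots,q\}$, and it maps a subspace $U$ to
\begin{equation}\label{step}
\{f:\ A^Tf-C^Ty^*\in U\text{ and }\supp(B^Tf-D^Ty^*)\subset I\text{ for some }y^*\text{ with }\supp y^*\subset J\}.
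\end{equation}

\begin{definition}
The family $\cO$ consists of the subspaces $\rho_W0$, for all patterns $W$. Equivalently, it is the smallest family that contains $0$ and is closed under the $2^{p+q}$ operations \eqref{step}.
\end{definition}

By Proposition \ref{basic}(c), $\R^m\in\cO$.

\section{Statement of the main results}

The Theorems of this section are proved in Section \ref{final}.

\begin{theorem}\label{main}
For a controllable and observable system \eqref{sys} the following are equivalent.
\begin{enumerate}
\item[(i)] The memory $M(k)$ is bounded.
\item[(ii)] The number of vertices $V(k)$ is bounded.
\item[(iii)] There is a template.
\item[(iv)] There are $N$, $\eta_0\in\R^N$ and a continuous piecewise affine map $\Psi$ such that $S_k$ is a function of the state of the recursion $\eta_k=\Psi(\eta_{k-1},z_k)$.
\item[(v)] The family $\cO$ is finite.
\end{enumerate}
If these conditions fail, then $mV(k)\ge M(k)\ge c\log k$ for all large $k$.
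\end{theorem}

Rescaling inputs or outputs leaves the operations \eqref{step} unchanged. The existence of an exact finite-dimensional estimator is therefore independent of the sizes of the noise bounds.

\begin{theorem}\label{decide}
There is an algorithm that, given a controllable and observable system with rational matrices, decides whether the conditions of Theorem \ref{main} hold. If they do, it returns a template and the recursion $\Psi$.
\end{theorem}

Unbounded memory lies between the orders $\log k$ and $k$. Both extremes occur.

\begin{theorem}\label{rates}
\emph{(a)} Let \eqref{sys} be controllable and observable. Suppose that, for some column $b$ of $B$, the monic polynomial $\chi$ of least degree with $\chi(A)b=0$ has two nonzero roots of different moduli, or a repeated nonzero real root. Then $ck\le M(k)\le qk$ for all large $k$.

\emph{(b)} Let $\theta=\pi(\sqrt5-1)/2$. For the system with state $x_k=(\xi_{k-1},\xi_k)$ given by
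\begin{equation}\label{osc}
\xi_k=2\cos\theta\,\xi_{k-1}-\xi_{k-2}+v_k,\qquad z_k=5\xi_k+w_k,
\end{equation}
both $M(k)$ and $V(k)$ are $\Theta(\log k)$.
\end{theorem}

The hypothesis of (a) holds for the double integrator, and for generic systems with $m\ge3$. Two multivariable examples illustrate condition (v).

\begin{example}
Consider $m$ tanks joined by pipes with bounded unknown flows, with every level measured. Here $A=C=I$, $D=0$, and $B$ is the incidence matrix of a connected directed graph with the row of one outside node deleted. Operation \eqref{step} adds coordinate axes to $U$ and then imposes equations of the forms $f_i=f_j$ and $f_i=0$. The subspaces defined by such equations form a finite family closed under these operations. So every such network has an exact finite-dimensional estimator.
\end{example}

\begin{example}\label{two}
Let $A=\operatorname{diag}(a_1,a_2)$ with $0<a_1<a_2$, and let $B=I$, $C=(1\ \ 1)$, $D=0$. The channel from each input to the output has order one, so taken alone it has a template. But $\cO$ contains the lines spanned by $(a_1^{-j},a_2^{-j})$ for all $j\ge1$. The question is thus not settled by examining scalar channels.
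\end{example}

\section{Support functions and memory}

We begin with the constructive part of Theorem \ref{main}.

\begin{proposition}\label{suff}
If $\cO$ is finite, then bases of its members, together with their negatives, form a template. Any template yields a recursion as in Theorem \ref{main}\emph{(iv)}.
\end{proposition}

\begin{proof}
Each non-empty face of $S_k$, including $S_k$ itself, is the image of a face of the polytope of feasible inputs. The direction space of the latter face is $\{u:\ell_i(u)=0,\ i\in W\}$ for some pattern $W$. By Proposition \ref{basic}(a), the vectors $f$ for which $\langle f,\cdot\rangle$ is constant on the face of $S_k$ form the subspace $\rho_W\R^m\in\cO$. A basis of the subspace attached to $S_k$ gives equations for its affine hull. The subspace attached to a facet is strictly larger. One of its basis vectors is therefore constant on the facet but not on $S_k$, and with the right sign it defines that facet within the affine hull.

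Given a template $\mathcal F$, put $\eta_k=(h_{S_k}(f))_{f\in\mathcal F}$ and $\eta_0=0$. Then
\begin{equation}\label{update}
\eta_k(f)=\max\left\{\langle f,Ax+Bv\rangle:\
\begin{array}{l}
\langle f',x\rangle\le\eta_{k-1}(f')\text{ for }f'\in\mathcal F,\\
\|v\|_\infty\le1,\ \ \|Cx+Dv-z_k\|_\infty\le1
\end{array}\right\}.
\end{equation}
Only the right hand sides of this linear program vary. By duality its value is the minimum of a fixed finite set of affine functions of $(\eta_{k-1},z_k)$.
\end{proof}

All of our lower bounds come from one construction. A \emph{signing} $\sigma$ assigns $-1$, $0$ or $1$ to every position up to time $k$. A trajectory $\mu$ \emph{conforms} to $\sigma$ if each $\mu_i$ is a non-negative multiple of $\sigma_i$. Let $\Gamma(\sigma)$ be the polyhedral cone of final states of conforming trajectories on $[0,k]$, the initial state being free.

We write $\sigma\preceq\sigma'$ if $\sigma'$ agrees with $\sigma$ wherever $\sigma$ is nonzero. In that case $\Gamma(\sigma)\subset\Gamma(\sigma')$. For a trajectory $\nu$, the signing $\sigma\circ\nu$ equals $\sigma_i$ where $\sigma_i\ne0$, and $\sgn\nu_i$ elsewhere.

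\begin{proposition}\label{chain}
If $\sigma^0\preceq\dots\preceq\sigma^N$ and $\Gamma(\sigma^0)\subsetneq\dots\subsetneq\Gamma(\sigma^N)$, then $M(k)\ge N-m$.
\end{proposition}

\begin{proof}
We give the constraints slacks on widely separated scales, as in the construction of placing triangulations \cite{DRS}. Write $\sigma=\sigma^N$ and $E_a=\supp\sigma^a$. The \emph{level} of $i\in E_N$ is the least $a$ with $i\in E_a$. For $1\le a\le N$ choose $f_a\in\Gamma(\sigma^a)\setminus\Gamma(\sigma^{a-1})$. For positive numbers $\beta_i$, $i\in E_N$, put
\[
Q_a=\{u:\sigma_i\ell_i(u)\le\beta_i,\ i\in E_a\},\qquad \psi_a(\beta)=\sup_{u\in Q_a}\langle f_a,x_k(u)\rangle .
\]
By linear programming duality and Proposition \ref{basic}(a), $\psi_a$ is finite, while the same supremum over $Q_{a-1}$ is infinite.

Add a number $\tau_a$ to all $\beta_i$ of level $a$. As a function of $\tau_a$, the value $\psi_a$ is concave, non-decreasing and unbounded above, hence strictly increasing. It does not depend on higher levels. Therefore
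\begin{equation}\label{inj}
(\tau_1,\dots,\tau_N)\mapsto(\psi_1,\dots,\psi_N)\quad\text{is injective.}
\end{equation}

There is $\Lambda\ge2$, independent of $\beta$, such that each $\psi_a$ has a maximizer with $|\ell_j(u)|\le\Lambda\max_{i\in E_a}\beta_i$ at every position $j$. Indeed, the point of least norm in a minimal optimal face is one of finitely many linear functions of $(\beta_i)_{i\in E_a}$. Put $\delta_a=(2\Lambda)^{a-N-2}$, and restrict each $\beta_i$ of level $a$ to $(\delta_a,2\delta_a)$. The maximizer for $\psi_a$ then satisfies $|\ell_j(u)|\le\delta_{a+1}\le1/4$ for all $j$, and so lies in $Q_N$.

We now realize these slacks by actual disturbances $(\bar v,\bar w)$, with record $z$. Let $d=(\bar v,-\bar w)$, indexed by positions. An input $\bar v+u$ is consistent with $z$ exactly when $|d_i+\ell_i(u)|\le1$ for all $i$. Let $d$ range over the open set on which
\[
d_i=\sigma_i(1-\beta_i)\quad(i\in E_N),\qquad |d_i|<1/2\quad(i\notin E_N),
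\]
with $\beta$ restricted as above. Every feasible $u$ lies in $Q_N$, and the chosen maximizers are feasible. Thus
\begin{equation}\label{support}
h_{S_k(z)}(f_a)=\langle f_a,x_k(\bar v)\rangle+\psi_a(\beta),\qquad 1\le a\le N.
\end{equation}

Let $\Phi:Z_k\to\R^{M(k)}$ be an exact statistic. The map $d\mapsto z$ is linear and onto, hence open. So we may choose $d$ such that $\Phi$ is continuous near $z$. Vary this $d$ through small $\tau\in\R^N$. By \eqref{inj} and \eqref{support}, the continuous map $\tau\mapsto(\Phi(z),x_k(\bar v))$ is injective. Invariance of domain gives $N\le M(k)+m$.
\end{proof}

\section{Finding a periodic pattern}

This section is devoted to the following result.

\begin{proposition}\label{pump}
If $\cO$ is infinite, there are $U\in\cO$ and a pattern $W$ such that the sequence $\rho_W^jU$, $j\ge0$, takes infinitely many values.
\end{proposition}

For a linear relation $\rho$ put $H(\rho)=\rho\R^m/\rho0$, and call its dimension the \emph{rank} of $\rho$.

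\begin{lemma}\label{alg}
\emph{(a)} The rank of $\rho'\rho$ is at most that of either factor. If all three ranks are equal, there is an isomorphism $G:H(\rho)\to H(\rho')$ such that
\[
\rho'U/\rho'0=G(U/\rho0)\qquad\text{whenever }\rho0\subset U\subset\rho\R^m .
\]

\emph{(b)} Let $G$ be an invertible matrix, and let $e\ge1$ be divisible by the order of every root of unity that is a ratio of two of its eigenvalues. Any subspace invariant under a positive power of $G$ is invariant under $G^e$.
\end{lemma}

\begin{proof}
(a) Put $U_0=\rho0$, $U_1=\rho\R^m$ and $\Delta=\dom\rho'$. The space $(U_1\cap\Delta)/(U_0\cap\Delta)$ embeds in $H(\rho)$, and $\rho'$ maps it onto $\rho'U_1/\rho'U_0=H(\rho'\rho)$. Also $\rho'0\subset\rho'U_0\subset\rho'U_1\subset\rho'\R^m$. This proves the inequalities. If the ranks are equal, both maps are isomorphisms and the two outer inclusions are equalities, which defines $G$. In that case $U_1=U_0+(U_1\cap\Delta)$. Hence $U=U_0+(U\cap\Delta)$ for each intermediate $U$, and the formula follows.

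(b) For $n\ge1$ the function $\zeta\mapsto\zeta^n$ is injective on the spectrum of $G^e$, and has nonzero derivative there. By Hermite interpolation of its local inverses, $G^e$ is a polynomial in $G^{en}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pump}]
Assume that every such sequence takes finitely many values. Call two patterns equivalent if their relations act in the same way on $\cO$. Since $0$ and $\R^m$ belong to $\cO$, equivalent patterns have the same rank. We show, by downward induction on $r$, that the patterns of rank $r$ fall into finitely many classes. This implies that $\cO$ is finite.

Take a pattern of positive length and rank $r$. Read it from left to right, and make a cut each time the current non-empty time segment has rank $r$. Each piece consists of one step preceded by a segment that has length zero or rank greater than $r$. The final remainder also has length zero or rank greater than $r$. By induction the pieces and remainders fall into finitely many classes. Replace each piece by a fixed representative of its class, and let $\theta_1,\dots,\theta_s$ be the relations of these representatives.

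Form a directed graph on $\{1,\dots,s\}$, with an arc $a\to b$ when $\theta_b\theta_a$ has rank $r$. The successive pieces trace a path, possibly with repeated vertices. By Lemma \ref{alg}(a) each arc carries an isomorphism $H(\theta_a)\to H(\theta_b)$. Let $\cO_a$ consist of the members of $\cO$ lying between $\theta_a0$ and $\theta_a\R^m$, viewed as subspaces of $H(\theta_a)$. The first piece maps $\cO$ into some $\cO_a$, and each later piece acts through the isomorphism on its arc. It remains to show that paths induce only finitely many maps between the sets $\cO_a$. A path never returns to a strongly connected component that it has left, so it suffices to treat one component.

A closed path at $a$ gives an automorphism of $H(\theta_a)$. By assumption every member of $\cO_a$ has a finite orbit under it. By Lemma \ref{alg}(b) it induces a permutation of $\cO_a$ of finite order. Consequently every arc of the component induces a bijection, whose inverse is induced by a path.

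Fix $a$, and let $\mathcal G$ be the group of automorphisms of $H(\theta_a)$ obtained from closed walks in the component, with arcs now traversed in either direction. It is finitely generated, being an image of the fundamental group of a finite graph. By the preceding paragraph each of its elements permutes $\cO_a$ with finite order.

Let $\mathcal A$ be the algebra of endomorphisms of the complexification of $H(\theta_a)$ that preserve every member of $\cO_a$. Let $\mathcal N$ be the group of invertible $G$ with $G\mathcal AG^{-1}=\mathcal A$. Then $\mathcal G\subset\mathcal N$, and the permutation group induced by $\mathcal G$ embeds in $\mathcal N/\mathcal A^\times$. The quotient of a linear algebraic group by a closed normal subgroup is again linear \cite[\S11.5]{Hum}. Schur's theorem states that a finitely generated complex linear group whose elements all have finite order is finite \cite[\S36]{CR}. So the permutation group is finite. Two paths with the same endpoints induce maps that differ, after transport to $\cO_a$, by an element of this group. This completes the induction.
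\end{proof}

\section{Periodic patterns in the regulator system}

We now turn the pattern supplied by Proposition \ref{pump} into chains of cones.

\subsection{Autonomous patterns}

A \emph{$W$-trajectory} is a trajectory on $t\ge0$ supported in $WWW\cdots$. Let $P$ be the space of initial states of $W$-trajectories. The spaces $\dom\rho_W^j$ decrease, and are constant from $j=m$ on. Every state in the limiting space has a successor in that space, so $P=\dom\rho_W^m$.

\begin{definition}
The pattern $W$ is \emph{autonomous} if the only $W$-trajectory starting at zero is the zero trajectory.
\end{definition}

For autonomous $W$, each $f\in P$ starts a unique $W$-trajectory. Denote its state after one copy of $W$ by $Tf$, and its multipliers in that copy by $g_i(f)$. The \emph{core} of $W$ is $R=T^mP$, and $T$ restricts to an automorphism of $R$. The restrictions of the $g_i$ to $R$ are called the \emph{functionals} of $W$. A power $W^r$ is autonomous with the same core, with map $T^r$, and with functionals $g_iT^j$, $0\le j<r$. Two consequences of the definitions will be used repeatedly.

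\begin{enumerate}
\item[(A1)] A trajectory supported in $W^j$ and ending in $P$ is the beginning of a $W$-trajectory. Its states after $m$ or more copies lie in $R$.
\item[(A2)] The middle state of a trajectory supported in $W^{2m}$ lies in $R$.
\end{enumerate}

\begin{proposition}\label{aut}
If $\cO$ is infinite, there are $U\in\cO$ and an autonomous pattern for which the sequence $T^j(U\cap P)$ takes infinitely many values.
\end{proposition}

\begin{proof}
Take $U$ and $W$ from Proposition \ref{pump}, and write $\rho=\rho_W$. Since $\rho^{j+m}U=\rho^m(\rho^jU\cap P)$, the sequence $\rho^jU\cap P$ takes infinitely many values.

Consider the space of trajectories supported in one copy of $W$ that start at zero and end in $P$. By Proposition \ref{basic}(b), the multipliers in some set $E\subset W$ form a coordinate system on it. Put $W'=W\setminus E$. A $W'$-trajectory starting at zero has its first block in this space and vanishes on $E$. That block is therefore zero, and by induction $W'$ is autonomous. Let $P'$ and $T'$ be its space and map.

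From any $W$-trajectory we can subtract a $W$-trajectory starting at zero so as to cancel the multipliers in the first copy of $E$. We then do the same in the second copy, leaving the first unchanged, and so on. Thus every $W$-trajectory is the sum of a $W'$-trajectory and a $W$-trajectory starting at zero. It follows that
\[
\rho^jU\cap P=T'^j(U\cap P')+(\rho^j0\cap P).
\]
The spaces $\rho^j0$ increase, so the last term is eventually constant. Hence $W'$ has the required property.
\end{proof}

\subsection{Patterns with a wandering functional}

A nonzero functional $g$ on $R$ is \emph{wandering} if the functionals $gT^j$, $j\in\mathbb Z$, are pairwise non-parallel. Otherwise it is an eigenfunctional of a positive power of $T$. It is \emph{strongly wandering} if the monic polynomial $\chi$ of least degree with $g\chi(T)=0$ has two roots of different moduli, or a repeated real root. Both properties persist when $T$ is replaced by a positive power.

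For a line $f(s)=f^0+sf^1$ in $R$, consider those of the affine functions
\begin{equation}\label{affine}
s\mapsto g_iT^{-j}f(s),\qquad i\in W,\quad 1\le j\le t,
\end{equation}
that are not identically zero. Let $\tau_t$ be their least positive zero, with $\tau_t=\infty$ if there is none. Call $t$ a \emph{drop} if $\tau_t<\tau_{t-1}$. The next Lemma is proved in the Appendix.

\begin{lemma}\label{drops}
If some functional of $W$ is wandering, then for every large $n$ there is a line with at least $c\log n$ drops in $\{1,\dots,n\}$. If some functional is strongly wandering, there is a line with at least $cn$ drops.
\end{lemma}

\begin{proposition}\label{wander}
If an autonomous pattern has a wandering functional, then $M(k)\ge c\log k$ for large $k$. If it has a strongly wandering functional, then $M(k)\ge ck$ for large $k$.
\end{proposition}

\begin{proof}
Passing to a power, assume that the pattern $W$ has length $L\ge m$. Place $n=\lfloor k/L\rfloor$ copies of $W$ so that they end at time $k$, and number them $1,\dots,n$ \emph{backwards} in time. Since $T$ is invertible on $R$, each $f\in R$ is the state at time $k$ of a two-sided trajectory supported in the copies of $W$, with its states between copies in $R$. Let $\mu[f]$ be the restriction of this trajectory to $[0,k]$. Its multipliers in copy $j$ are $g_iT^{-j}f$.

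Take a line from Lemma \ref{drops}, and let $\sigma^0$ be the sign vector of $\mu[f(s)]$ for small $s>0$. For $\sigma\succeq\sigma^0$ put
\[
s(\sigma)=\sup\{s\ge0:f(s)\in\Gamma(\sigma)\}>0 .
\]
Let $t$ be a drop with $2\le t\le n-m$, and suppose that $\sigma$ agrees with $\sigma^0$ on copies $1,\dots,t+m$. We construct $\sigma'\succeq\sigma$ that agrees with $\sigma^0$ on copies $1,\dots,t-2$ and satisfies $s(\sigma')>s(\sigma)$.

By (A1), a trajectory that conforms to $\sigma$ and ends at $f(s)$ enters copy $t$ in a state of $R$. This state must be $T^{-t}f(s)$, so the trajectory coincides with $\mu[f(s)]$ on copies $1,\dots,t$. For $s>\tau_t$ one of these multipliers has the wrong sign. Hence
\[
s(\sigma)\le\tau_t<\tau_{t-1}.
\]
The cone $\Gamma(\sigma)$ is closed, so some conforming trajectory $\mu$ ends at $f(s(\sigma))$. By the strict inequality, its sign vector is exactly $\sigma^0$ on copies $1,\dots,t-1$.

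Use Proposition \ref{basic}(c) to build a trajectory $\nu$ that is zero until copy $t-1$ begins, moves from zero to $T^{-(t-2)}f^1$ during that copy, and then coincides with $\mu[f^1]$. Put $\sigma'=\sigma\circ\nu$. The support of $\mu[f^1]$ lies in that of $\sigma^0$, so $\sigma'$ differs from $\sigma$ only in copy $t-1$. For small $\varepsilon>0$ the trajectory $\mu+\varepsilon\nu$ conforms to $\sigma'$ and ends at $f(s(\sigma)+\varepsilon)$, as required.

Starting from $\sigma^0$, apply this construction to every $(m+2)$nd drop in $\{2,\dots,n-m\}$, in decreasing order. If there are $r$ drops in $\{1,\dots,n\}$, we obtain at least $(r-m-1)/(m+2)$ successive strict inclusions of cones. Proposition \ref{chain} completes the proof.
\end{proof}

\subsection{Patterns with no wandering functional}

If no functional wanders, the core separates into modes with different growth rates that use disjoint positions. Infinitely many directions can still arise from a coupling of two modes, as in Example \ref{two}. We need a coupling that can be repeated while both modes persist. It is supplied by the following Lemma, which is closely related to Tutte's path theorem for matroids \cite{Tut}. A direct proof is in the Appendix.

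\begin{lemma}\label{split}
Let $\cD_1$ and $\cD_2$ be subspaces of a subspace $\cD\subset\R^K$, with $K$ finite. If every elementary vector of $\cD$ lies in $\cD_1\cup\cD_2$, then every vector of $\cD$ is the sum of a vector of $\cD_1$ and a vector of $\cD_2$ with disjoint supports.
\end{lemma}

\begin{proposition}\label{lower}
If $\cO$ is infinite, then $M(k)\ge c\log k$ for all large $k$.
\end{proposition}

\begin{proof}
Take $U=\rho_Y0$ and an autonomous $W$ from Proposition \ref{aut}. By Proposition \ref{wander} we may assume that no functional of $W$ is wandering. After passing to a power of $W$, every nonzero functional satisfies
\begin{equation}\label{eigen}
g_iT=\gamma_ig_i,\qquad\gamma_i>0 .
\end{equation}
If all $g_i$ vanish at $f\in R$, then so do all $g_iT^j$, and Proposition \ref{basic}(b) gives $T^mf=0$, whence $f=0$. So the $g_i$ span the dual of $R$, and $T$ is diagonalizable on $R$ with positive eigenvalues.

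The subspace
\[
\bar U=T^m(U\cap P)=\rho_{YW^m}0\cap P\subset R
\]
has an infinite orbit, so it is not invariant under $T$. Hence there is a decomposition $R=R_1\oplus R_2$ into invariant subspaces with disjoint spectra, such that the projection on $R_1$ along $R_2$ does not preserve $\bar U$. By \eqref{eigen} each $g_i$ vanishes on $R_1$ or on $R_2$.

\emph{Construction of a coupling.} Prefix $Y$ with steps containing no positions, so that $YW^m$ has the same length as $W^n$ for some $n\ge 2m$, and has no position in the first $m$ copies. By Proposition \ref{basic}(b) this does not change $U$. Call this time interval the \emph{window}, and its first $m$ and last $m$ copies the \emph{margins}. For $a=1,2$ let $J_a$ be the set of positions of $W^n$ whose functional is nonzero on $R_a$. These two sets are disjoint. Let $K$ consist of all other positions in the window.

Let $\cD$ be the space of trajectories on the window that start at zero, end in $R$, and within the margins are supported in the copies of $W$. By autonomy, an element of $\cD$ that vanishes on $K$ is zero. We may therefore regard $\cD$ as a subspace of $\R^K$. Let $\cD_1$ consist of the elements that vanish on $J_2$ and end in $R_1$. Define $\cD_2$ symmetrically.

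Suppose that every elementary vector of $\cD$ lies in $\cD_1\cup\cD_2$. Any $f\in\bar U$ is the final state of some $\mu\in\cD$ supported in $YW^m$. Lemma \ref{split} gives $\mu=\mu^1+\mu^2$ with $\mu^a\in\cD_a$ and with disjoint supports in $K$. The supports are then disjoint at all positions, so $\mu^1$ is also supported in $YW^m$. Its final state, the projection of $f$ on $R_1$, therefore lies in $\bar U$. This contradicts the choice of $R_1$.

Thus there is an elementary $\nu\in\cD\setminus(\cD_1\cup\cD_2)$. Write its final state as $\varphi=\varphi_1+\varphi_2$ with $\varphi_a\in R_a$, and define the pattern
\[
X=J_1\cup J_2\cup\supp\nu .
\]
It has two properties.
\begin{enumerate}
\item[(B1)] A trajectory supported in $X$, with initial state $f\in R$ and final state in $R$, is the $W$-trajectory from $f$ plus a multiple of $\nu$.
\item[(B2)] The middle state of a trajectory supported in $XX$ lies in $R$.
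\end{enumerate}
For (B1), the difference belongs to $\cD$, and its support in $K$ is contained in that of $\nu$. Property (B2) is (A2) applied to the two adjacent margins.

\emph{Case 1: $\varphi_1\ne0$ and $\varphi_2\ne0$.} Place as many consecutive windows as possible, ending at time $k$ and leaving at least $m$ steps before the first. Number them $1,\dots,N$ forwards in time. Let $\nu^j$ be zero before window $j$, equal to $\nu$ on it, and continued afterwards as the $W$-trajectory from $\varphi$. Put $\sigma^0=0$ and $\sigma^j=\sigma^{j-1}\circ\nu^j$.

Consider a trajectory that conforms to $\sigma^j$ and ends in $R$. By Proposition \ref{basic}(b) it enters the first window at zero. By (B1) and (B2) it equals $\sum_a\lambda_a\nu^a$ from then on. In the copy of $K$ in window $a$, the trajectory $\nu^a$ is nonzero and all the others vanish. Hence $\lambda_a\ge0$ for $a\le j$, and $\lambda_a=0$ for $a>j$.

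By \eqref{eigen}, the trajectories $\nu^1,\dots,\nu^j$ have identical sign vectors after window $j$. A nonzero sum of the above kind thus has sign vector exactly $\sigma^j$ there. Adding $\varepsilon\nu^{j+1}$, with $\varepsilon>0$ small, gives a trajectory conforming to $\sigma^{j+1}$.

Choose eigenfunctionals $\phi$ and $\phi'$ of $T$ on $R$, both positive at $\varphi$, with eigenvalues $\gamma<\gamma'$. The final state of $\nu^a$ is $T^{n(N-a)}\varphi$, and the ratio $\phi/\phi'$ at this state increases strictly with $a$. For $j\ge1$, the functional $\phi'$ is positive at the nonzero points of the nonzero closed cone $\Gamma(\sigma^j)\cap R$. So the ratio attains a maximum on this cone, and the maximum is at most its value for $\nu^j$. Adding $\varepsilon\nu^{j+1}$ to a maximizing trajectory strictly increases the ratio. Therefore $\Gamma(\sigma^j)\subsetneq\Gamma(\sigma^{j+1})$ for $1\le j<N$, and Proposition \ref{chain} gives $M(k)\ge ck$.

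\emph{Case 2: $\varphi_1=0$ or $\varphi_2=0$.} By symmetry assume $\varphi_1=0$. Since $\nu\notin\cD_2$, there is $i\in J_1$ with $\nu_i\ne0$. Continue $\nu$ through one more copy of $W$. Since $\nu\notin\cD_1$, either it is nonzero on $J_2$ or $\varphi_2\ne0$. In both cases the continued trajectory is nonzero at a position $i'$ whose functional is nonzero on $R_2$. Put
\[
W'=W\,(X\setminus\{i\})\,W .
\]
For $f\in R$, let $\alpha(f)$ and $\beta(f)$ be the multipliers at $i$ and $i'$ of the $W$-trajectory that starts from $f$ at the beginning of $W'$. Both functionals are nonzero, $\alpha$ vanishes on $R_2$, and $\beta$ vanishes on $R_1$.

By (A2), every $W'$-trajectory is in $R$ at the end of each window and at the end of each copy of $W'$. Suppose it starts at $f\in R$. Its state after the first copy of $W$ lies in $P$, because a margin follows, and so equals $Tf$. By (B1), on the first copy of $W'$ it is the $W$-trajectory from $f$ plus a multiple of $\nu$. Vanishing at $i$ forces this multiple to be $-\alpha(f)/\nu_i$. Conversely, this choice gives a trajectory supported in $W'$ that ends at
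\[
T'f=T^{n+2}f-\frac{\alpha(f)}{\nu_i}\,T\varphi\in R .
\]
The map $T'$ agrees with $T^{n+2}$ on $R_2$ and on $R/R_2$, so it is invertible. Thus $W'$ is autonomous with core $R$.

The functionals of $W'$ include nonzero multiples of $\alpha$ and $\beta$, coming from the first copy of $W$. They also include $\beta-(\nu_{i'}/\nu_i)\alpha$. If none of these three were wandering, they would be eigenfunctionals of a common power $T'^r$. They are pairwise non-parallel and lie in a plane, so their eigenvalues would coincide. But the eigenvalue of $\alpha$ belongs to the spectrum of $T^{r(n+2)}$ on $R_1$, and that of $\beta$ to its spectrum on $R_2$. These spectra are disjoint, because the eigenvalues of $T$ are positive. So $W'$ has a wandering functional, and Proposition \ref{wander} applies.
\end{proof}

\section{Proofs of the main results and discussion}\label{final}

\begin{proof}[Proof of Theorem \ref{main}]
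Proposition \ref{suff} gives (v)$\Rightarrow$(iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) holds because $\eta_k$ is a continuous function of the record. A template bounds the number of vertices, so (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) by \eqref{upper}. Proposition \ref{lower} gives (i)$\Rightarrow$(v), and together with \eqref{upper} it gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{decide}]
Let $e$ be the least common multiple of the finitely many integers whose Euler totient is at most $m^2$. For a pattern $W$ put $\theta=\rho_W^m$. The sequences $\rho_W^j0$ and $\rho_W^j\R^m$ are constant from $j=m$ on, so $\theta$ and $\theta^2$ have equal rank. Lemma \ref{alg}(a) gives an automorphism of $H(\theta)$ defined over $\mathbb Q$. A ratio of two of its eigenvalues has degree at most $m^2$. By Lemma \ref{alg}(b), the sequence $\rho_W^jU$ takes infinitely many values if and only if
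\begin{equation}\label{witness}
\theta^{e+1}U\ne\theta U .
\end{equation}
Run two searches in alternation, using exact rational linear algebra. The first generates $\cO$ by \eqref{step}, and stops if the family closes up. The second runs through all pairs $(Y,W)$, and stops if \eqref{witness} holds for $U=\rho_Y0$. By Proposition \ref{pump} exactly one of them stops. If it is the first, Proposition \ref{suff} supplies the template and the recursion \eqref{update}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
(a) Let $W$ have length one and contain exactly the input positions. Along a $W$-trajectory $x^*_{t-1}=A^Tx^*_t$. All its states therefore lie in $R=(A^T)^m\R^m$, on which $A^T$ is invertible. So $W$ is autonomous with core $R$, and $T^{-1}=A^T|_R$. The functional $g$ belonging to the column $b$ satisfies
\[
gT^{-j}f=\langle f,A^{j-1}b\rangle,\qquad j\ge1 .
\]
The dual of $R$ is $\R^m/\ker A^m$. Hence the minimal polynomial of $T^{-1}$ at $g$ is $\chi$ with its zero roots removed, and $g$ is strongly wandering. Apply Proposition \ref{wander} and \eqref{upper}.

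(b) The system \eqref{osc} is minimal, and the vectors $A^jB$ are pairwise non-parallel. The pattern used in (a) therefore has a wandering functional, and $M(k)\ge c\log k$. By \eqref{upper} it remains to prove that $V(k)=O(\log k)$.

The measurements confine each $\xi_t$ to an interval of length $2/5$. They thus confine $v_k$ to an interval of length at most $8/5$, so at least one of the two bounds on $v_k$ is redundant. For a sign $\epsilon_k$ depending on the record,
\[
S_k=\bigl(AS_{k-1}+\{Bv:\epsilon_kv\le1\}\bigr)\cap\{x:|5\phi_0(x)-z_k|\le1\},
\]
where $\phi_j(x)$ denotes the second component of $A^{-j}x$. We have $\phi_j(B)=-\sin((j-1)\theta)/\sin\theta$.

Start with the description of $S_0$ by $\pm\phi_0,\pm\phi_1$, and at each step eliminate $v$ by the Fourier--Motzkin method. Combining two old inequalities gives a functional that vanishes at $B$, hence a multiple of $\phi_1$. An old inequality with functional $\kappa\phi_{j-1}$, $\kappa=\pm1$, combines with $\epsilon_kv\le1$ only if $\kappa\epsilon_k\phi_j(B)>0$, and then gives $\kappa\phi_j$. So $S_k$ is described by $\pm\phi_0$, $\pm\phi_1$, and those $\kappa\phi_i$ with $2\le i\le k+1$ for which
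\[
\kappa\,\epsilon_{k-i+j}\,\phi_j(B)>0\qquad(2\le j\le i).
\]
If the indices $i\ge2$ and $i+u>i$ both occur, then $\sin(t\theta)\sin((t+u)\theta)$ has constant sign for $1\le t\le i-1$.

Put $\omega=\theta/\pi$. Being a quadratic irrational, it satisfies $\operatorname{dist}(u\omega,\mathbb Z)\ge\delta/u$ for some $\delta>0$ and all $u\ge1$. On $\R/\mathbb Z$, the function $\sin(\pi s)\sin(\pi(s+u\omega))$ therefore takes each sign on an open arc of length at least $\delta/u$. By Dirichlet's theorem there are coprime $a,n$ with $1\le n\le i-1$ and $|n\omega-a|<1/(i-1)$. Then $n>\delta(i-1)$, and each multiple of $1/n$ is within $1/n$ of one of $\omega,\dots,n\omega$ modulo one. These points meet every arc of length greater than $3/n$. Constancy of the sign forces $\delta/u\le3/n$, so $u\ge\delta^2(i-1)/3$. The indices that occur thus grow geometrically, and there are $O(\log k)$ of them.
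\end{proof}

We close with some remarks on scope. Observability cannot be omitted from Theorem \ref{main}. If the measurement in \eqref{osc} is replaced by $z_k=w_k$, then $S_k$ does not depend on the record, although it has $2k$ edges for $k\ge2$.

Process noise in a zonotope, and measurement noise in a zonotope with non-empty interior, reduce to \eqref{sys} by adding inputs and changing output coordinates. General polytopic noise sets are not covered, because Proposition \ref{chain} uses the freedom to make either bound on each noise component nearly active.

The lower bounds concern exact estimation in the worst case. They are witnessed on open sets of records, but the features of $S_k$ that they use can be extremely small. They do not rule out accurate approximation with fixed storage. Finally, the proof of Theorem \ref{decide} gives no useful bound on running time, and the complexity of that decision problem remains to be determined.

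\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{drops}]
Let $g$ be a wandering functional of $W$, and let $b$ be the number of positions in $W$. For generic $f^0,f^1$ the functions $gT^{-j}f(s)$, $1\le j\le n$, have $n$ distinct real zeros. Mark these points. Start with the open interval $\R$. For $j=1,\dots,n$, the zeros of the nonzero functions \eqref{affine} with index $j$ divide the current interval into at most $b+1$ open pieces. Keep a piece containing the most marked points.

If the interval contains $r$ marked points before a division and $r'$ after it, then $r+1\le(b+1)(r'+1)$. The last interval contains none. So the interval shrinks at least $\log(n+1)/\log(b+1)$ times, and one endpoint moves on at least half of these occasions. Reparametrize the line so that $0$ lies in the last interval and this endpoint is on the right. Each of its moves is a drop.

Now let $g$ be strongly wandering. Suppose first that its minimal polynomial has a repeated real root $\zeta$. On the generalized eigenspace of $\zeta$ write $T^{-1}=\zeta^{-1}(I+N)$, where $N$ is nilpotent and $gN\ne0$. The nonzero members of $g,gN,gN^2,\dots$ are independent on this space. So we can choose $f^0,f^1$ in it with $gf^0=1$, $gN^lf^0=0$ for $l\ge1$, and $gNf^1\ne0$.

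The zero of $gT^{-j}f(s)$ is then the reciprocal of a non-constant polynomial in $j$. After changing the sign of $f^1$ if necessary, it tends to zero from the right. The zeros of the other functions \eqref{affine} are also rational in $j$. For large $j$ the least positive zero with index $j$ is thus given by one rational function tending to zero. That function is eventually strictly decreasing, so every large $j$ is a drop.

Suppose instead that $g$ is nonzero on the real spectral subspaces of $T^{-1}$ for two moduli $r_0<r_1$. Choose $f^0$ and $f^1$ as independent standard Gaussian vectors in these respective subspaces. Only those $g_i$ that are nonzero on both subspaces can give positive zeros. For each of them the reciprocal of the zero,
\[
\Xi_{j,i}=-\frac{g_iT^{-j}f^1}{g_iT^{-j}f^0},
\]
is a centred Cauchy variable. Its scale is the ratio of the norms of $g_iT^{-j}$ on the two subspaces. By the Jordan form, the largest scale $\Sigma_j$ with index $j$ lies between constant multiples of $(r_1/r_0)^jj^l$, for some integer $l$. In particular $\sum_{j\le t}\Sigma_j=O(\Sigma_t)$.

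A Cauchy variable of scale $\Sigma$ exceeds $x>0$ with probability at most $\Sigma/(\pi x)$. So there is a constant $\Lambda$ such that, for each $t$, with probability at least $7/8$ all $\Xi_{j,i}$ with $j\le t$ are at most $\Lambda\Sigma_t$. Next choose a constant integer $h$ so large that, for each $t$, some $\Xi_{t+h,i}$ exceeds $\Lambda\Sigma_t$ with probability at least $3/8$. Then $(t,t+h]$ contains a drop with probability at least $1/4$. The expected number of drops up to $n$ is at least $n/(4h)-1$, and some line has at least that many.
\end{proof}

\begin{proof}[Proof of Lemma \ref{split}]
Write $\cD$ as a direct sum of nonzero subspaces with disjoint supports, none of which can be decomposed further in this way. It suffices to show that each summand lies in $\cD_1$ or in $\cD_2$. We may thus assume that $\cD$ is indecomposable and that no coordinate vanishes on it. Suppose that both $\cD_a$ are proper, and take nonzero functionals $\phi_a$ on $\cD$ that vanish on $\cD_a$.

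Choose a basis of the dual of $\cD$ from among the coordinates. Form a bipartite graph by joining each remaining coordinate, and each of $\phi_1$ and $\phi_2$, to the basis elements that occur in its expansion. The graph is connected, since $\cD$ is indecomposable. Choose the basis so that the distance from $\phi_1$ to $\phi_2$ is least.

Suppose this distance exceeds two, and let a shortest path begin $\phi_1,b,e,b'$. Replace $b$ by $e$ in the basis. The non-basis vertices after $e$ on the path do not involve $b$, so their expansions are unchanged. The expansion of $\phi_1$ did not involve $b'$, and now it does. The distance has decreased, a contradiction.

Hence $\phi_1$ and $\phi_2$ involve a common basis element $b$. The vector of $\cD$ on which $b$ equals one and the other basis coordinates vanish is elementary. Neither $\phi_1$ nor $\phi_2$ vanishes on it, contrary to the hypothesis.
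\end{proof}

\end{document}
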